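\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fancybox}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}

\title{A Simpler Analysis of Adaptive Variance Reduction\\ for Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Ada-STORM, the adaptive variance reduction method of Jiang, Yang, Wang and Zhang. Their main theorem gives the optimal $\cO(T^{-1/3})$ rate for non-convex functions, with no bound on gradients or function values. Its proof cuts the trajectory into two stages and controls the estimation error twice, with and without learning-rate weights. We give a self-contained proof of about one page that needs neither the stages nor the weighted estimate. It combines the standard STORM recursion with a deterministic inequality, obtained by comparing all learning rates with the last one. For the same algorithm and assumptions, the proof also yields more: it bounds the expected \emph{squared} gradient norm by $\cO(T^{-2/3})$ with explicit constants, and it admits every learning-rate exponent $\alpha\in(0,1/2)$ instead of $\alpha\in(0,1/3)$. The same inequality applies to the finite-sum version of the method.
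\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}\label{prob}
\min_{\bx\in\R^d} f(\bx),
\end{align}
in which $f$ is smooth and possibly non-convex. The algorithm sees $f$ only through stochastic gradients $\nabla f(\bx;\xi)$ with $\E[\nabla f(\bx;\xi)]=\nabla f(\bx)$.

Under average smoothness, variance reduction brings the expected gradient norm down to $\cO(T^{-1/3})$ with $T$ samples \citep{spider}, and this order is optimal \citep{lower}. The STORM estimator \citep{storm} achieves variance reduction through momentum, but its learning rate is tuned with constants of the problem. \citet{ada} removed this tuning with Ada-STORM, whose learning rate decays as the $\alpha$-th power of the accumulated squared estimates. For $0<\alpha<1/3$, their main result (Theorem~1 there) states that
\begin{align}\label{original}
\E\left[\Norm{\nabla f(\bx_\tau)}\right]\le \cO\left(\frac{\Delta_f^{\frac{1}{2(1-\alpha)}}+\sigma^{\frac{1}{1-\alpha}}+L^{\frac{1}{2\alpha}}}{T^{1/3}}\right),
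\end{align}
where $\Delta_f$ is the initial gap, $\sigma^2$ the variance and $L$ the smoothness constant.

Although the method is simple, the proof of~\eqref{original} is long. Write $\eta_t$ for the learning rate, $\bv_t$ for the gradient estimator and $\be_t=\bv_t-\nabla f(\bx_t)$ for its error. The descent step of that proof produces the sum $\sum_t\eta_t\|\be_t\|^2$. Since its weights are random, this sum receives a variance estimate of its own, in addition to the one for $\sum_t\|\be_t\|^2$. The weighted estimate leads to $\sum_t\eta_t^3\|\bv_t\|^2$, which is the source of the restriction $\alpha<1/3$. Moreover, the iterations are divided at the time when the learning rate starts to decay. A minimum of two powers must then be carried along, and three different terms are compared with each of the two powers. This raises a question:

\begin{center}
\shadowbox{\begin{minipage}{0.9\textwidth}
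\it Does the ordinary, unweighted STORM estimate already suffice to prove~\eqref{original}, including its dependence on $\Delta_f$, $\sigma$ and $L$?
\end{minipage}}
\end{center}

We show that it does. We apply the Cauchy--Schwarz inequality once to the whole sum $\sum_t\langle\be_t,\eta_t\bv_t\rangle$, so that no learning rate is attached to the error. We then observe that $\sum_t\eta_t^2\|\bv_t\|^2$ is at most a constant times $\eta_T^2\sum_t\|\bv_t\|^2$. The random factor $\eta_T$ cancels from the error term before any expectation is taken, and the rest is like an analysis with a constant learning rate. This has three benefits:
\begin{itemize}
\item The proof reduces to two short lemmas and one scalar inequality. Appendix~\ref{app:main} gives it in full and relies on no earlier result about STORM or AdaGrad.
\item The conclusion is stronger. It concerns the second moment, holds for all $\alpha<1/2$, and has $\sigma$ in place of $\sigma^{1/(1-\alpha)}$.
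\item The lemma about the learning rate holds for arbitrary directions $\bv_t$, so it can be reused for other estimators. We illustrate this on finite sums.
\end{itemize}
Table~\ref{tab} sets the two analyses side by side.

\begin{table}[t]
\caption{Two analyses of Ada-STORM under Assumptions~\ref{ass1}--\ref{ass3}.}
\label{tab}
\begin{center}\small
\begin{tabular}{lcc}
\toprule
 & \citet{ada} & \textbf{Theorem~\ref{thm:main}}\\
\midrule
Variance estimates & weighted and unweighted & unweighted\\
Trajectory split at a random time & yes & no\\
Young inequalities with $\alpha$-dependent exponents & six & none\\
\midrule
Quantity bounded by $\cO(T^{-1/3})$ & $\E\|\nabla f(\bx_\tau)\|$ & $(\E\|\nabla f(\bx_\tau)\|^2)^{1/2}$\\
Range of $\alpha$ & $(0,1/3)$ & $(0,1/2)$\\
Growth in $\sigma$ & $\sigma^{1/(1-\alpha)}$ & $\sigma$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Related work}
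We recall the relevant methods, and indicate which parts of our argument come from them.

\subsection{Variance reduction methods}
Variance reduction began with finite sums, where SAG \citep{sag} keeps a table of old gradients and SARAH \citep{sarah} updates an estimator recursively. SPIDER \citep{spider} used the recursive estimator to reach the optimal non-convex rates with large batches. \citet{storm} and \citet{hybrid} then replaced the recurring batches by momentum. Our Lemma~\ref{lem:var} is the summed form of their error recursion. It is also Lemma~3 of \citet{ada}, and we include its proof for completeness.

\subsection{Adaptive methods and their analyses}
Learning rates built from accumulated squared gradients originate in AdaGrad \citep{adagrad,mcmahan}. The comparison of a sum with an integral in our Lemma~\ref{lem:path} is a standard tool of that literature, and a version of it is Lemma~1 of \citet{ada}.

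The plan of bounding $\sum_t\|\bv_t\|^2$ and $\sum_t\|\be_t\|^2$ through each other comes from STORM+ \citep{stormplus} and META-STORM \citep{meta}. STORM+ also works with unweighted errors and closes its bounds by Jensen's inequality. However, it divides each descent inequality by its own $\eta_t$, so the function values no longer telescope and are assumed to be bounded. \citet[Section~3.1]{meta} give the constant-learning-rate counterpart of our Lemma~\ref{lem:path}; the rates for their adaptive methods contain logarithmic factors. A weighted variance estimate appears in the analysis of AdaSpider \citep[Lemma~5]{adaspider}, before its use for Ada-STORM. What we add is the cancellation of $\eta_T$ in Lemma~\ref{lem:path}, which keeps the errors unweighted while the function values still telescope.

Subsequently, \citet{unified} applied learning rates of the Ada-STORM type to a broad family of estimators, again with $\alpha<1/3$ and a first-moment guarantee. \citet{across} obtain a parameter-free $\cO(T^{-1/3})$ rate, with a short proof and linear dependence on the problem constants, by using normalized steps. \citet{heavy} obtains second-moment guarantees by combining several normalized estimators and validating the output. These results concern other algorithms and do not give~\eqref{original}. For Ada-STORM itself, we know of no earlier proof simpler than the original one.

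\section{Adaptive STORM for non-convex optimization}
This section lists the assumptions, recalls the method, and states our guarantee. All proofs are in the appendix.

\subsection{Assumptions}
The samples are drawn independently, and the initial point $\bx_1$ is fixed. We work under the three assumptions of \citet{ada}.

\begin{ass}[Average smoothness]\label{ass1}
For all $\bx,\by\in\R^d$,
\[
\E\left[\Norm{\nabla f(\bx;\xi)-\nabla f(\by;\xi)}^2\right]\le L^2\Norm{\bx-\by}^2 .
\]
\end{ass}
\begin{ass}[Bounded variance]\label{ass2}
For all $\bx\in\R^d$,
\[
\E\left[\Norm{\nabla f(\bx;\xi)-\nabla f(\bx)}^2\right]\le\sigma^2 .
\]
\end{ass}
\begin{ass}[Initial gap]\label{ass3}
$f(\bx_1)-\inf_{\bx}f(\bx)\le\Delta_f<\infty$.
\end{ass}
By Jensen's inequality, Assumption~\ref{ass1} makes $\nabla f$ Lipschitz with constant $L$.

\subsection{The method and its guarantee}
Ada-STORM is given in Algorithm~\ref{alg}. The first estimate $\bv_1$ is the average of $\lceil T^{1/3}\rceil$ stochastic gradients at $\bx_1$. For $t\ge2$, one new sample $\xi_t$ gives
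\begin{align}\label{storm}
\bv_t=\nabla f(\bx_t;\xi_t)+(1-\beta)\left(\bv_{t-1}-\nabla f(\bx_{t-1};\xi_t)\right).
\end{align}
The hyper-parameters are
\begin{align}\label{rate}
\eta_t=\min\left\{\frac{1}{T^{1/3}},\ \frac{1}{T^{(1-\alpha)/3}\left(\sum_{i=1}^t\Norm{\bv_i}^2\right)^{\alpha}}\right\},\qquad \beta=T^{-2/3},
\end{align}
with the convention $1/0=\infty$.

\begin{algorithm}[t]
\caption{Ada-STORM \citep{ada}}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} horizon $T$, exponent $\alpha$, starting point $\bx_1$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Form $\bv_t$ from the initial batch if $t=1$, and by~\eqref{storm} otherwise
\STATE Set $\bx_{t+1}=\bx_t-\eta_t\bv_t$, with $\eta_t$ from~\eqref{rate}
\ENDFOR
\STATE {\bfseries Output:} $\bx_\tau$, for an independent uniform index $\tau\in\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\alpha<1/2$, $\kappa=1/(1-2\alpha)$, and
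\[
K=\max\left\{8\Delta_f+12\kappa\sigma^2,\ (8\Delta_f)^{\frac{1}{1-\alpha}},\ (4\kappa L)^{\frac1\alpha}\right\}.
\]
Under Assumptions~\ref{ass1}--\ref{ass3}, for every $T\ge1$, the output of Algorithm~\ref{alg} satisfies
\[
\E\left[\Norm{\nabla f(\bx_\tau)}^2\right]\le\frac{3K}{T^{2/3}},
\qquad\text{and hence}\qquad
\E\left[\Norm{\nabla f(\bx_\tau)}\right]\le\frac{\sqrt{3K}}{T^{1/3}} .
\]
\end{theorem}

\noindent\textbf{Remark:} Theorem~\ref{thm:main} contains~\eqref{original}. Up to factors depending only on $\alpha$, the constant $\sqrt K$ equals
\[
\Delta_f^{1/2}+\sigma+\Delta_f^{\frac{1}{2(1-\alpha)}}+L^{\frac{1}{2\alpha}} .
\]
If $R$ denotes the numerator in~\eqref{original}, then $\Delta_f^{1/2}$ and $\sigma$ are at most $R^{1-\alpha}$. Thus $\sqrt K=\cO(R)$ whenever $R$ is bounded away from zero, which is the sense in which~\eqref{original} holds. Indeed, the explicit constant $C'$ in Appendix~A of \citet{ada} is at least $(2\Delta_f+3\sigma^2)^{1/2}$, so the $\cO$ there absorbs the same two lower-order terms. As $C'$ also contains the other two terms above, we have $\sqrt K=\cO(C')$ for \emph{all} values of $\Delta_f$, $\sigma$ and $L$.\footnote{No proof can give $\cO(RT^{-1/3})$ uniformly as $R\to0$. Take exact gradients of $f(x)=Lx^2/2$ on $\R$, with $L=T^{-2/3}/2$ and $x_1=\sqrt{2\Delta_f/L}$. For $t\le T$ we have $x_t\ge(1-LT^{2/3})x_1=x_1/2$, so $T^{1/3}f'(x_t)\ge\Delta_f^{1/2}/2$. Now let $T\to\infty$ and then $\Delta_f\to0$.}

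\subsection{The doubling trick}
When the horizon is unknown, \citet{ada} use restarts. Stage $k=1,2,\dots$ is a new run of Algorithm~\ref{alg} from $\bx_1$ with horizon $2^{k-1}$, and the reported point is the output of the last completed stage. The stronger guarantee passes to this scheme.

\begin{theorem}\label{thm:double}
In the setting of Theorem~\ref{thm:main}, the point $\hat\bx$ reported after $T\ge1$ iterations in total satisfies
\[
\E\left[\Norm{\nabla f(\hat\bx)}^2\right]\le \frac{8K}{T^{2/3}} .
\]
\end{theorem}

\section{Extension to finite-sum optimization}
To see how the analysis transfers to another estimator, let $f=\frac1n\sum_{i=1}^nf_i$ in problem~\eqref{prob}. We use the SAG-type method of \citet{ada}. It starts from $\bv_1=\nabla f(\bx_1)$, which we take to be nonzero since otherwise $\bx_1$ is already stationary, and from the table $g_1^i=\nabla f_i(\bx_1)$. Step $t$ draws a uniform index $i_t$ and, for $t\ge2$, forms
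\begin{align}\label{fs}
\bv_t=(1-\beta)\big(\bv_{t-1}+\nabla f_{i_t}(\bx_t)-\nabla f_{i_t}(\bx_{t-1})\big)+\beta\Big(\nabla f_{i_t}(\bx_t)-g_t^{i_t}+\frac1n\sum_{i=1}^ng_t^i\Big).
\end{align}
The table $g_{t+1}$ is $g_t$ with entry $i_t$ overwritten by $\nabla f_{i_t}(\bx_t)$. The update and the output are as in Algorithm~\ref{alg}, with
\[
\eta_t=n^{-\frac{1-\alpha}{2}}\Big(\sum_{i=1}^t\Norm{\bv_i}^2\Big)^{-\alpha},\qquad\beta=\frac1n .
\]

\begin{ass}[Smooth components]\label{ass4}
Every $\nabla f_i$ is Lipschitz with constant $L$.
\end{ass}

\begin{theorem}\label{thm:fs}
Let $0<\alpha<1/2$ and $\kappa=1/(1-2\alpha)$. Under Assumptions~\ref{ass3} and~\ref{ass4}, the method above satisfies
\[
\E\left[\Norm{\nabla f(\bx_\tau)}^2\right]\le\frac{3\sqrt n}{T}\max\left\{8\Delta_f,\ (8\Delta_f)^{\frac1{1-\alpha}},\ (12\kappa L)^{\frac1\alpha}\right\}.
\]
\end{theorem}

\noindent\textbf{Remark:} Taking square roots gives the $\cO(n^{1/4}T^{-1/2})$ rate of \citet[Theorem~4]{ada}. Only the variance estimate has to be proved again.

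\section{Conclusion}
We have derived the optimal rate of Ada-STORM from the unweighted STORM recursion and one pathwise inequality. The shorter argument also gives a second-moment bound, a milder growth in the noise level, and the larger range $\alpha<1/2$. Because the pathwise inequality assumes nothing about the directions, it may shorten the analysis of other methods with this learning rate as well.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $h=T^{-1/3}$ and $\be_t=\bv_t-\nabla f(\bx_t)$, and define
\[
S_t=h\sum_{i=1}^t\Norm{\bv_i}^2,\qquad
W=h\sum_{t=1}^T\Norm{\be_t}^2,\qquad
Q=\frac1h\sum_{t=1}^T\eta_t^2\Norm{\bv_t}^2 .
\]
Then~\eqref{rate} reads $\beta=h^2$ and $\eta_t=h/b_t$, where $b_t=\max\{1,S_t^\alpha\}$. We write $S=S_T$ and $b=b_T$. The first lemma is the usual STORM estimate.

\begin{lemma}\label{lem:var}
We have $\E[S]<\infty$ and $\E[W]\le3\sigma^2+2L^2\,\E[Q]$.
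\end{lemma}
\begin{proof}
The initial batch gives $\E\|\be_1\|^2\le h\sigma^2$. With $\delta(\bx)=\nabla f(\bx;\xi_{t+1})-\nabla f(\bx)$, equation~\eqref{storm} becomes
\[
\be_{t+1}=(1-\beta)\be_t+\beta\,\delta(\bx_t)+\big(\delta(\bx_{t+1})-\delta(\bx_t)\big).
\]
Condition on the samples before $\xi_{t+1}$, which determine $\be_t$, $\bx_t$ and $\bx_{t+1}$. The last two terms then have mean zero, and their second moments are at most $\beta^2\sigma^2$ and $L^2\eta_t^2\|\bv_t\|^2$ by Assumptions~\ref{ass2} and~\ref{ass1}. Therefore
\begin{align}\label{rec}
\E\Norm{\be_{t+1}}^2\le(1-\beta)\,\E\Norm{\be_t}^2+2\beta^2\sigma^2+2L^2\,\E\big[\eta_t^2\Norm{\bv_t}^2\big].
\end{align}
Since $\eta_t\le1$ and $\nabla f$ is Lipschitz, induction with~\eqref{rec} shows that $\bx_t$, $\be_t$ and $\bv_t$ are square-integrable, so $\E[S]<\infty$. Summing~\eqref{rec} over $t<T$ and adding the bound for $\be_1$ gives
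\[
\beta\sum_{t=1}^T\E\Norm{\be_t}^2\le h\sigma^2+2T\beta^2\sigma^2+2L^2h\,\E[Q].
\]
Divide by $h$, using $\beta=h^2$ and $T\beta^2=h$.
\end{proof}

The second lemma is deterministic and does not use how the $\bv_t$ are produced.

\begin{lemma}\label{lem:path}
On every trajectory,
\[
Q\le\kappa S^{1-2\alpha}\qquad\text{and}\qquad S\le\kappa W+2\Delta_f\left(1+S^\alpha\right)+\kappa LS^{1-\alpha}.
\]
\end{lemma}
\begin{proof}
Both claims are trivial if $S=0$, so let $S>0$. As $S_t\le S$, the definition of $b_t$ gives
\begin{align}\label{b}
b\,(S_t/S)^\alpha\le b_t\le b\qquad\text{and}\qquad S^\alpha\le b\le1+S^\alpha .
\end{align}
In particular, $1/b_t\le(S/u)^\alpha/b$ for $S_{t-1}<u\le S_t$. Hence
\begin{align}\label{Q}
Q=\sum_{t=1}^T\frac{S_t-S_{t-1}}{b_t^2}\le\frac1{b^2}\int_0^S\Big(\frac Su\Big)^{2\alpha}du=\frac{\kappa S}{b^2},
\end{align}
and $b\ge S^\alpha$ yields the first claim. Next, since $f$ is $L$-smooth and $\nabla f(\bx_t)=\bv_t-\be_t$,
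\[
\eta_t\Norm{\bv_t}^2\le f(\bx_t)-f(\bx_{t+1})+\langle\be_t,\eta_t\bv_t\rangle+\frac L2\eta_t^2\Norm{\bv_t}^2 .
\]
Sum over $t$. Using $\eta_t\ge h/b$ on the left, and Cauchy--Schwarz and $h\le1$ on the right, we get
\[
\frac Sb\le\Delta_f+\sqrt{WQ}+\frac L2Q
\overset{\eqref{Q}}{\le}\Delta_f+\frac{\sqrt{\kappa WS}}{b}+\frac{\kappa LS}{2b^2}.
\]
Multiply by $2b$ and use $2\sqrt{\kappa WS}\le\kappa W+S$. This leaves $S\le\kappa W+2\Delta_fb+\kappa LS/b$, and~\eqref{b} yields the second claim.
\end{proof}

We now combine the lemmas. Let $s=\E[S]<\infty$. By Jensen's inequality, $\E[S^p]\le s^p$ for $0<p<1$. Lemma~\ref{lem:var} and the first claim of Lemma~\ref{lem:path} thus give
\begin{align}\label{W}
\E[W]\le3\sigma^2+2\kappa L^2s^{1-2\alpha},
\end{align}
and the expectation of the second claim gives
\[
s\le\left(2\Delta_f+3\kappa\sigma^2\right)+2\Delta_fs^\alpha+\kappa Ls^{1-\alpha}+2\kappa^2L^2s^{1-2\alpha}.
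\]
If $s>K$, then by the definition of $K$ the four terms on the right are at most $s/4$, $s/4$, $s/4$ and $s/8$, which is impossible. So $s\le K$. Since $\kappa\ge1$, inequality~\eqref{W} then gives $\E[W]\le K/4+K/8$. Finally, $\|\nabla f(\bx_t)\|^2\le2\|\bv_t\|^2+2\|\be_t\|^2$, whence
\begin{align}\label{end}
\E\left[\Norm{\nabla f(\bx_\tau)}^2\right]\le\frac{2\left(s+\E[W]\right)}{hT}\le\frac{3K}{hT}.
\end{align}
As $hT=T^{2/3}$, this is the first bound of the theorem. The second follows by Jensen's inequality.\qed

\section{Proof of Theorem~\ref{thm:double}}
Let $k$ be the last completed stage. Stage $k+1$ is unfinished, so $T<2^{k+1}$, and stage $k$ has horizon $2^{k-1}>T/4$. Theorem~\ref{thm:main} applied to that stage gives the bound $3K(4/T)^{2/3}\le8KT^{-2/3}$.\qed

\section{Proof of Theorem~\ref{thm:fs}}
Keep the notation of Appendix~\ref{app:main}, now with $h=n^{-1/2}$ and $b_t=S_t^\alpha$. Again $\beta=h^2$, $\eta_t=h/b_t$, $h\le1$ and~\eqref{b} hold, so the proof of Lemma~\ref{lem:path} applies unchanged. All expectations are finite, because there are finitely many index sequences. It remains to replace Lemma~\ref{lem:var}. Define
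\[
q_t=\E\Norm{\bx_{t+1}-\bx_t}^2,\qquad r_t=\frac1n\sum_{i=1}^n\E\Norm{\nabla f_i(\bx_t)-g_t^i}^2 .
\]
Overwriting a uniformly chosen entry gives $\frac1n\sum_i\E\|\nabla f_i(\bx_t)-g_{t+1}^i\|^2=(1-\frac1n)r_t$. By Assumption~\ref{ass4} and the inequality $\|\bx+\by\|^2\le(1+\frac1{2n})\|\bx\|^2+(1+2n)\|\by\|^2$,
\[
r_{t+1}\le\Big(1+\frac1{2n}\Big)\Big(1-\frac1n\Big)r_t+(1+2n)L^2q_t\le\Big(1-\frac1{2n}\Big)r_t+3nL^2q_t .
\]
Since $r_1=0$, summation yields $\sum_{t=1}^Tr_t\le6n^2L^2\sum_{t=1}^Tq_t$.

Let $i=i_{t+1}$. By~\eqref{fs}, the vector $\be_{t+1}-(1-\beta)\be_t$ equals
\[
(1-\beta)\big(\nabla f_i(\bx_{t+1})-\nabla f_i(\bx_t)\big)+\beta\big(\nabla f_i(\bx_{t+1})-g_{t+1}^i\big)
\]
minus its conditional mean given $i_1,\dots,i_t$. Consequently,
\[
\E\Norm{\be_{t+1}}^2\le(1-\beta)\,\E\Norm{\be_t}^2+2L^2q_t+2\beta^2r_{t+1}.
\]
Summing with $\be_1=0$ and $\beta n=1$ gives $\beta\sum_{t=1}^T\E\|\be_t\|^2\le14L^2\sum_{t=1}^Tq_t$, and therefore $\E[W]\le2(3L)^2\,\E[Q]$. Both lemmas thus hold with $\sigma=0$ and with $3L$ in place of $L$. The last step of Appendix~\ref{app:main} gives~\eqref{end} for these constants, and $hT=T/\sqrt n$ completes the proof.\qed

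\end{document}
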